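# Reordering Buffers with Many Servers in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the generalized reordering buffer problem, $m$ servers move in a metric space to serve a sequence of requests, and any of the first $k$ unserved requests may be served next. The goal is to minimize the total distance traveled. The case $k=1$ is the classical server problem, and the case $m=1$ is the reordering buffer problem. Published work on their common generalization is confined to uniform metrics. For general metrics, the published single-server bounds that are sublinear in $k$ all depend on the number of points or on the aspect ratio.

We give a deterministic online algorithm with competitive ratio $O(m^3\log k)$ in every metric space. It has the same number of servers and the same buffer size as the optimum. The algorithm decides which requests to postpone, and it places its servers with a known algorithm for the server problem with rejection. The analysis charges costs to the places where a server turns or accelerates, and shows that these charges telescope over all distance scales. We do not claim polynomial running time.

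**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Online algorithms, reordering buffers, server problems, general metric spaces

## 1. INTRODUCTION

A reordering buffer lets a system postpone requests in order to serve them in a cheaper order. We consider a system with $m$ servers in a metric space $(V,d)$. The input is a sequence of requests, each located at a point of $V$. A buffer holds the first $k$ requests that are still unserved. In each step an algorithm chooses one of them and moves a server to it, paying the distance moved. Two examples illustrate the model.

- A storage device with several heads keeps a bounded queue of accesses. It decides which access to perform next and which head to use.
- A factory with several production lines has a bounded waiting area. The distance between two jobs is the cost of converting a line from one to the other.

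An online algorithm sees a request only when it enters the buffer. It is *$c$-competitive* if its cost is at most $c$ times the optimal offline cost, plus a constant that does not depend on the request sequence. Both start from the same configuration and have the same $m$ and $k$. Throughout, $k\ge2$.

Ignoring the buffer gives ratio $O(mk)$. Indeed, an optimal schedule can serve each request on arrival by a round trip along its own future route, and this multiplies its cost by $O(k)$. We show that the dependence on $k$ can be made logarithmic in every metric space, while the dependence on $m$ stays polynomial.

### 1.1 Related Work

The single-server problem was introduced by Räcke, Sohler, and Westermann [19]. On uniform metrics, its deterministic ratio is between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\sqrt{\log k})$ [1], and its randomized ratio is $\Theta(\log\log k)$ [1, 2].

Our starting point is the work of Englert, Räcke, and Westermann [11]. They obtained a randomized ratio of $O(\log^2k\cdot\log n)$ for one server in an $n$-point metric, and asked whether the dependence on $n$ can be removed. Englert and Räcke [9] improved the bound to $O(\log k\cdot\log n)$. Kohler and Räcke [15] achieved $O(\log\Delta+\min\{\log n,\log k\})$ deterministically for aspect ratio $\Delta$. For $n$ equally spaced points on a line, Gamzu and Segev [13] achieved $O(\log n)$.

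These analyses tolerate an optimum whose buffer is larger by a constant factor. Bienkowski et al. [5] showed that this advantage can be worth a factor $\Omega(\min\{k,\log n\})$, even offline and on a line. A bound that is sublinear in $k$ and independent of the metric must therefore compare the two buffers more precisely.

The problem with several servers is due to Chan et al. [7]. On uniform metrics, Azar et al. [3] gave a randomized ratio of $O(\sqrt k\log m)$. Englert, Räcke, and Stotz [10] improved it to $O(\log m\,(\log m+\log\log k))$. We know of no published bound below $O(mk)$ for several servers in general metrics.

Without a buffer, the deterministic ratio is at least $m$ [18] and at most $2m-1$ [16]. A recent preprint closes this gap [8]. Online service with delay [4, 20] also permits postponement, but it charges for waiting instead of limiting the number of waiting requests. Its guarantees in [4, 20] for general metrics depend on $n$.

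### 1.2 Our Results

Section 2 describes the algorithm. Sections 3 and 4 prove the following theorem.

**THEOREM 1.** *For every metric space and all $m\ge1$ and $k\ge2$, there is a deterministic $O(m^3\log k)$-competitive algorithm for the reordering buffer problem with $m$ servers and buffer size $k$.*

For any fixed number of servers the ratio is thus $O(\log k)$. The question in [11] is the case $m=1$. Both parameters must appear in the bound. Repeating each request $k$ times transfers the lower bound of $m$ for the server problem, and the lower bound of [1] applies to one server.

There are two main difficulties. First, one straight movement can serve the optimum at many distance scales simultaneously, so we cannot afford a constant loss per scale. We cancel the budgets of requests that a server approaches, and try to collect the requests that it leaves behind. The remaining cost is charged to turns and accelerations.

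Second, a stream of requests at one place may mean that the optimum has a server there, or merely that it stores these requests. A wrong conclusion is amplified by the competitive ratio of the server algorithm. We use the equality of the buffer sizes to make wrong conclusions sufficiently rare.

Several ingredients are borrowed. Budgets that grow while requests wait, and the comparison of requests held by only one of the two buffers, come from [11, 12]. Touitou [20] serves requests by round trips and relocates the server only when demand is concentrated. Summing excess length over scales is the idea behind Jones's traveling salesman theorem [14]. We implement it with variants of the truncated variation [17].

## 2. THE ALGORITHM

In the *server problem with rejection*, each request is a point together with a penalty. An algorithm must immediately either move a server to the point or pay the penalty.

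**THEOREM 2 (Bittner, Imreh, and Nagy-György [6]).** *In every metric space, there is a deterministic $(4m-1)$-competitive algorithm for the $m$-server problem with rejection.*

Let REJ be such an algorithm. By deferring moves, we may assume that REJ either pays the penalty or moves a single server, directly to the request. The positions $X=(x_1,\dots,x_m)$ of its servers are called *anchors*. Its cost so far, including penalties, is denoted by $B$. Our algorithm, ONLINE, keeps its servers at the anchors and serves requests by round trips.

Set $\varepsilon=1/(100m)$ and $D=C_0m^2\log k$, where $C_0$ is a sufficiently large absolute constant. Logarithms have base two, and powers of two may have negative exponents. We identify a request with its location, and write $\mathrm{mst}(S)$ for the weight of a minimum spanning tree of $S$.

A request is *pending* if ONLINE has read it but not served it. ONLINE maintains an artificial *clock* $z$. The pending time of a request $r$ is divided into *generations*, the first of which starts on arrival. At the start of a generation,

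- a nearest anchor becomes the *owner* of $r$, and we set $h_r=d(X,r)$;
- the *leash* $\lambda_r$ becomes the power of two in $[4h_r,8h_r)$;
- the *budget* $y_r$ is set to $0$. It then grows at the rate of the clock.

We write $y(S)=\sum_{r\in S}y_r$. A request with $h_r=0$ needs no leash, as it will be served before the clock runs or an anchor moves. Requests are initially *unmarked*.

A set $S$ of pending requests is a *clump* if it lies on a path of length at most $d(X,S)$. Let $N(t)$ be the largest number of pending requests that $m$ clumps can cover at time $t$.

ONLINE repeatedly performs the first applicable step from the following list.

- **Purchase Step.** If a nonempty pending set $S$ and an anchor $x_i$ satisfy $y(S)\ge\mathrm{mst}(S\cup\{x_i\})$, serve $S$ by walking around this tree.

- **Input Step.** If fewer than $k$ requests are pending, read the next request. If there is none, serve the remaining requests optimally and stop.

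- **Call Step.** Look for the location $p$ of an earlier request, with $\rho=d(X,p)>0$, and for a past time $u$ since which $B$ has grown by at most $\rho/10$. Let $G$ consist of the requests that arrived after $u$, lie within $\varepsilon\rho$ of $p$, and have been served. Let $z_r$ be the clock value at which $r$ was served. The step applies if
$$|G|\ge k\qquad\text{or}\qquad\sum_{r\in G}(z-z_r)\ \ge\ D\rho+\int_u^{\text{now}}N\,dz .\tag{1}$$
In this case, present $p$ to REJ with penalty $\rho$. We refer to this as a *call*, with *witnesses* $G$ and *window* from $u$ to the present.

- **Clock Step.** Run the clock until a purchase or a call applies.

When REJ decides to move anchor $x_i$ to $p$, ONLINE does the following.

1. It considers the powers of two $\lambda$ in increasing order. If a pending request with owner $x_i$ and leash $\lambda$ is farther than $\lambda$ from $p$, this request *triggers an alarm* of *scale* $\lambda$. The *members* $P$ of the alarm are all pending requests with owner $x_i$ and leash $\lambda$ that are farther than $3\lambda/4$ from $p$. If $\mathrm{mst}(P\cup\{x_i\})\le12\lambda$, then $P$ is served by a round trip from the old position. Otherwise all members are *marked* and their leashes are doubled.
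2. It moves the server to $p$.
3. It starts a new generation for every unmarked pending request $r$ with $d(p,r)\le h_r/2$.

A marked request stays marked and never starts another generation. The rules immediately give the following invariants.

**OBSERVATION 3.**

(a) *While the clock runs, including the moment at which it stops, $y(S)\le\mathrm{mst}(S\cup\{x_i\})$ for every pending set $S$ and every $i$.*

(b) *A pending request $r$ is within $\lambda_r$ of its owner. If it is unmarked and $h_r>0$, then $d(X,r)>h_r/2$ and $\lambda_r<8h_r$.*

(c) *A call with penalty $\rho$ increases $B$ by at least $\rho$.*

Lemma 6 below shows that there are at most as many calls as requests, so the algorithm terminates.

## 3. GENERAL ANALYSIS

Fix an optimal schedule OPT with servers $o_1,\dots,o_m$. After each arrival, we run OPT until it holds at most $k-1$ requests, and after the last arrival we run it to completion. *Time* refers to this interleaved execution. Many actions can therefore occur at the same clock value.

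Let $\mathrm{opt}$ be the cost of OPT plus a constant that bounds both the additive constant of REJ and $\sum_{i,j}d(x_i,x_j)$ in the initial configuration. With $B$ at its final value, put
$$\mu=B+\mathrm{opt}/\varepsilon,\qquad U=m\mu\log k .$$
The constants hidden in Properties 1–4 below are absolute and do not depend on $C_0$.

Following [11], let $E$ be the set of *online-exclusive* requests, which ONLINE holds and OPT has served. Let $F$ be the set of *opt-exclusive* requests, which OPT holds and ONLINE has served.

**OBSERVATION 4.** *While the clock runs, $|F|<|E|$.*

PROOF. ONLINE then holds $k$ requests, and OPT holds at most $k-1$. □

Let $Y$ be the sum of the final budgets of all requests, and let $\Lambda$ be the sum of the scales of all alarms.

**OBSERVATION 5.** *The cost of ONLINE is at most $2Y+24\Lambda+2B+\mathrm{opt}$.*

PROOF. Purchases cost at most $2Y$, alarms at most $24\Lambda$, and anchor moves at most $B$. For the final requests, ONLINE could return to its initial configuration and copy OPT. □

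We single out the requests that arrive near an almost stationary server of OPT. For each $j$, divide time into *stays* of $o_j$. A stay starting at time $\alpha$ has *parameter* $\delta=d(X,o_j)$, evaluated at $\alpha$. It ends just before the first action that makes
$$(\text{growth of }B\text{ since }\alpha)+(\text{travel of }o_j\text{ since }\alpha)/\varepsilon$$
exceed $\delta/20$. The next stay starts just after that action. The parameter of the last stay is at most the total travel of $x_j$ and $o_j$. Summing over all servers gives
$$\sum_{\text{stays}}\delta\le21m\mu .\tag{2}$$

The *cohort* of a stay consists of the requests that $o_j$ serves after $\alpha$ while its travel since $\alpha$ is at most $\varepsilon\delta/4$. Some of them may be served after the stay ends. During the stay, each has distance between $0.9\delta$ and $1.1\delta$ from $X$.

A pending request is *fresh* if it belongs to the cohort of a current stay and arrived during that stay. The fresh requests of one stay form a clump, so at most $N(t)$ requests are fresh at time $t$. Define
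$$\Phi=\int\#\{\text{fresh requests}\}\,dz,\qquad\Psi=\int\#\{r\in E: r\text{ is not fresh}\}\,dz .$$

The analysis rests on four properties.

**PROPERTY 1 (ALARMS ARE CHEAP).** $\Lambda=O(U)$.

**PROPERTY 2 (ONLY FRESH REQUESTS ARE EXPENSIVE).** $\Psi=O(U)$ *and* $Y=O(\Phi+U)$.

**PROPERTY 3 (CALLS ARE CHEAP).** $B=O(m\cdot(\mathrm{opt}+\Psi/D))$.

**PROPERTY 4 (FRESH REQUESTS WAIT LITTLE).** *For every $0<\eta\le1$,*
$$\Phi\le\eta m\,(Y+O(U))+O\big(\eta D+(\log k)/\eta\big)\cdot m\mu .$$

PROOF OF THEOREM 1. Properties 2 and 3 give $B=O(m\cdot\mathrm{opt})+O(\mu/C_0)$. For sufficiently large $C_0$, this implies $\mu=O(m\cdot\mathrm{opt})$.

Write the second part of Property 2 as $Y\le C(\Phi+U)$ with $C\ge1$, and apply Property 4 with $\eta=1/(2Cm)$. We obtain $Y\le Y/2+O(m^2\mu\log k)$. Hence $Y=O(m^3\log k)\cdot\mathrm{opt}$. Property 1 and Observation 5 complete the proof. □

We prove Properties 3 and 4 next. Properties 1 and 2 are proved in Section 4.

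### 3.1 The Cost of Calls

**LEMMA 6.** *Different calls have disjoint, nonempty sets of witnesses.*

PROOF. The sets are nonempty by (1). Suppose that $r$ witnesses a call $(p_1,\rho_1)$ and a later call $(p_2,\rho_2)$. The first call lies in the window of the second, so $\rho_1\le\rho_2/10$. The anchors travel at most $\rho_2/10$ in this window. At the second call, therefore,
$$\rho_2=d(X,p_2)\le\rho_2/10+\rho_1+\varepsilon\rho_1+\varepsilon\rho_2<\rho_2,$$
a contradiction. □

**LEMMA 7.** *Property 3 holds.*

PROOF. A call is *false* if OPT has served none of its witnesses by the time of the call. A false call has fewer than $k$ witnesses, so it satisfies the second condition in (1). Let $G(t)$ be the set of its witnesses that ONLINE has served by time $t$. Throughout the window, $G(t)\subseteq F(t)$, and
$$D\rho\le\int_{\text{window}}\big(|G(t)|-N(t)\big)\,dz .$$
Sum this over all false calls. By Lemma 6, the total integrand at any time is at most $\max\{0,|F|-N\}$. By Observation 4, this is at most the number of requests in $E$ that are not fresh. Thus false calls have total penalty at most $\Psi/D$.

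We construct an offline solution for the sequence of calls. It follows OPT and rejects the false calls. For any other call $(p,\rho)$, some server $o_j$ has served a witness during the window. Consider the moves of $o_j$ between that service and the call that start before it has traveled a further $\rho/4$. *Charge* these moves, and let $\xi$ be their total length. If $\xi\ge\rho/4$, reject the call. Otherwise $o_j$ is within $\varepsilon\rho+\xi$ of $p$, and we serve the call by a round trip. Either choice costs at most $2\varepsilon\rho+4\xi$.

A charged move starts within $0.3\rho$ of $p$, at a time when $0.9\rho\le d(X,p)\le1.1\rho$. Its starting point thus has distance between $0.6\rho$ and $1.4\rho$ from $X$. If two calls charged the same move, the earlier call would lie in the window of the later one. Their penalties would differ by a factor of at least $10$, which contradicts these distance bounds. So every move is charged at most once.

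The penalties of all calls sum to at most $B$. Theorem 2 now yields
$$B\le4m\,(5\,\mathrm{opt}+2\varepsilon B+\Psi/D).$$
Since $8m\varepsilon<1/10$, the claim follows. □

### 3.2 Fresh Requests

**LEMMA 8.** $\int N\,dz\le Y+O(mB\log k)$.

PROOF. Requests in their final generation contribute at most $Y$. Let $g(t)$ be the largest size of a clump containing no such request. Subsets of clumps are clumps, so it suffices to prove $\int g\,dz=O(B\log k)$.

Consider such a clump $S$, of size $g\ge1$, while the clock runs through the value $z$. Let $\rho=d(X,S)$. Each $r\in S$ is unmarked throughout its current generation. Since $\rho\le d(X,r)\le2\rho$, Observation 3(b) gives $\rho/8<h_r<4\rho$. Thus $r$ stays within $32\rho$ of its owner during this generation.

Put $\theta=36\rho/g$. By Observation 3(a), at most $2\rho/\theta$ of these generations have already lasted $\theta$ clock units. By the same observation, applied $\theta$ clock units later, at most $33\rho/\theta$ of them last another $\theta$ units. Together these are fewer than $g$. So one of the generations starts and ends at clock values in $(z-\theta,z+\theta)$. During it the anchors travel at least $h_r/2>g\theta/576$.

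Regard the growth of $B$ as a measure $\nu$ on the clock axis. By the Hardy–Littlewood maximal inequality, the union of all intervals $I$ with $\nu(I)\ge\gamma|I|$ has length at most $2B/\gamma$. Hence the clock values at which $g\ge n$ have measure $O(B/n)$. Summing over $n=1,\dots,k$ proves the lemma. □

**LEMMA 9.** *Property 4 holds.*

PROOF. Fix a stay with start $\alpha$ and parameter $\delta$. If $\delta=0$, it has no fresh requests while the clock runs, so assume $\delta>0$. Let $g(t)$ count the cohort members that arrived during the stay and have been served by ONLINE.

While the clock runs, no call applies. In particular, none applies with $u=\alpha$ and $p$ equal to one of these members, although this choice meets the window condition and makes all of them witnesses. Therefore $g<k$ while the clock runs, and
$$\int_{\text{stay}}g\,dz\le1.1D\delta+\int_{\text{stay}}N\,dz .\tag{3}$$

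Divide the stay into stages, in each of which either $g=0$ or $g\in[(1+\eta)^l,(1+\eta)^{l+1})$ for a fixed integer $l$. The clock runs in $O((\log k)/\eta)$ stages. Fix one, and let $t'$ be the last moment of it at which the clock runs. At any earlier time $t$ in the stage, all but at most $\eta g(t)$ of the fresh requests of the stay are still pending at $t'$.

Fresh requests start no new generation during the stay, because their distance from $X$ cannot halve. Those pending at $t'$ have total budget at most $2\delta$ by Observation 3(a), and this bounds their total clock time in the stage. The stay therefore contributes at most
$$\eta\int_{\text{stay}}g\,dz+O(\delta(\log k)/\eta)$$
to $\Phi$. Exactly $m$ stays are current while the clock runs. Summing, and using (2), (3), and Lemma 8, gives the claim. □

## 4. GEOMETRIC ANALYSIS

We first prove two packing lemmas. We then associate a walk with each anchor and use the lemmas to bound alarms and waiting times.

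### 4.1 Turns and Accelerations

Let $\Gamma$ be a walk, that is, a finite sequence of points, and let $L$ be its length. An *interval* is a contiguous subwalk. Intervals are *disjoint* if they share no step of the walk.

For an interval $J$, let $\mathrm{ch}(J)$ be the distance between its ends. A *polygon* in $J$ is a subsequence that includes both ends and has at most $Q=11k^4$ edges. The *excess* $\mathrm{ex}(J)$ is the largest length of a polygon in $J$, minus $\mathrm{ch}(J)$. We call $J$ *bent* if $\mathrm{ex}(J)\ge\mathrm{ch}(J)/25$.

**LEMMA 10.** *For each power of two $T$, let $\mathcal J_T$ be a family of disjoint intervals with weights*
$$T\le w(J)\le\min\{kT,\ 4(\mathrm{ch}(J)+\mathrm{ex}(J))\}.$$
*Suppose each $J\in\mathcal J_T$ is bent or lies in a bent interval of length at most $k^4T$. Then the total weight of all families is $O(L\log k)$.*

PROOF. We first eliminate the members that are not bent. Each has $w(J)\le5\,\mathrm{ch}(J)$. For fixed $T$, choose a minimal family $H_1,H_2,\dots$ of bent intervals of length at most $k^4T$, ordered from left to right, such that each of these members lies in one of them. Assign each member to one $H_a$ containing it.

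The intervals $H_a$ and $H_{a+3}$ are disjoint. Otherwise a member lying only in $H_{a+1}$ and a member lying only in $H_{a+2}$ would both contain their common step. Give $H_a$ the total weight assigned to it. This is at most $5k^4T$, so at most $5k^4$ members are assigned. Their ends define a polygon in $H_a$ of length at least $w(H_a)/5$.

Up to a factor of four, it thus suffices to consider, for each $T$, one family of disjoint bent intervals with
$$T\le w(J)\le5k^4T,\qquad w(J)\le5(\mathrm{ch}(J)+\mathrm{ex}(J))\le130\,\mathrm{ex}(J).$$

For $u>0$, define
$$W(u)=\max_{\mathcal I}\sum_{I\in\mathcal I}(\mathrm{ch}(I)-u),$$
where $\mathcal I$ ranges over families of disjoint intervals. This function is nonincreasing, and $0\le W\le L$. Put $u=T/(260(Q+1))$, $v=5k^4T$, and $\gamma=W(u)-W(v)$. Let $\mathcal I$ attain $W(v)$. Evaluating it at $u$ shows that $\gamma\ge|\mathcal I|v/2$.

At most $2|\mathcal I|$ of our intervals contain an end of a member of $\mathcal I$ in their interior. Their total weight is at most $2|\mathcal I|v\le4\gamma$.

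Every other interval $J$ either lies inside a member of $\mathcal I$ or is disjoint from all members. Take a longest polygon in $J$. In the first case, subdivide that member at the vertices of the polygon. In the second case, add the intervals between consecutive vertices to $\mathcal I$. Either operation creates at most $Q+1$ additional intervals, and increases the objective at $u$ by at least
$$\mathrm{ex}(J)-(Q+1)u\ge w(J)/260 .$$
All these operations can be performed together. So the family has weight at most $264\,(W(u)-W(v))$.

Both $u$ and $v$ are proportional to $T$, and $v/u=k^{O(1)}$. The sum over $T$ therefore telescopes to $O(L\log k)$. □

A *$(T,R)$-sprint* of an anchor $x$ consists of times $t_1\le t_2\le t_3$ such that
$$\begin{aligned}z(t_2)-z(t_1)&\ge T,&d(x(t_1),x(t_2))&\le2^{11}R,\\ z(t_3)-z(t_2)&\le2^{-14}T,&d(x(t_2),x(t_3))&\ge R.\end{aligned}$$

**LEMMA 11.** *Fix $g>0$. For each power of two $T$, take a family of time-disjoint $(T,gT)$-sprints of $x$, with finitely many sprints overall. The sum of their values $R=gT$ is at most eight times the total travel of $x$.*

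PROOF. Now let $W(u)$ be the maximum of
$$\sum_{[s,t]\in\mathcal I}\Big(d(x(s),x(t))-2^{12}g\,(z(t)-z(s))-u\Big)$$
over families $\mathcal I$ of time intervals with disjoint interiors, whose ends are among the times of the sprints. It lies between $0$ and the travel of $x$.

Fix $R=gT$, let $\mathcal I$ attain $W(R)$, and put $\gamma=W(R/2)-W(R)\ge|\mathcal I|R/2$. At most $2|\mathcal I|$ sprints with this $R$ contain an end of a member in their interior. They contribute at most $4\gamma$.

If a sprint lies inside a member, cut $[t_1,t_2]$ out of that member. The objective at $R/2$ gains at least $2^{12}R-2^{11}R-R/2$. If a sprint is disjoint from all members, add $[t_2,t_3]$. This gains at least $R-R/4-R/2=R/4$. So these sprints also contribute at most $4\gamma$. The sum over $R$ telescopes. □

### 4.2 Alarms

A request that one anchor leaves behind may later be served by any server of OPT. We therefore construct, for each anchor, a walk that visits all requests.

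For each pair $(i,j)$, divide time into *$(i,j)$-phases*. A phase starting at $\alpha$ has parameter $\delta=d(x_i,o_j)$, evaluated at $\alpha$. It ends just before the first move that makes
$$(\text{travel of }x_i\text{ since }\alpha)+(\text{travel of }o_j\text{ since }\alpha)/\varepsilon$$
exceed $\delta/20$. The next phase starts just after that move. Throughout a phase, every request that $o_j$ serves in it has distance between $0.95\delta$ and $1.05\delta$ from $x_i$. Each move counts toward $m$ pairs. As in (2),
$$\sum_{\text{phases}}\delta=O(m\mu).\tag{4}$$

The walk $\Gamma_i$ follows the anchor $x_i$. In addition, for every $j$, it makes an *opening* round trip at the start of each $(i,j)$-phase and a *closing* round trip at its end. Each of the two traverses the entire path of $o_j$ in that phase and has length at most $3\delta$. By (4), the lengths $L_i$ of the walks satisfy $\sum_iL_i=O(m\mu)$.

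The *life* of a request lasts from its arrival until both algorithms have served it. A request served in an alarm counts as alive until the end of the anchor's move. Fix $i$, and regard each life as an interval of $\Gamma_i$, of length $\ell_r$. At most $2k$ requests are alive at once, so
$$\sum_r\ell_r\le2kL_i .\tag{5}$$

**OBSERVATION 12.** *Every member of an alarm of $x_i$ is visited by a round trip of $\Gamma_i$ during its life.*

PROOF. When a member $r$ acquired its leash $\lambda$, it was within $\lambda/2$ of $x_i$. After the move it is farther than $3\lambda/4$. So its life is not contained in the $(i,j)$-phase in which $o_j$ serves it. The life therefore contains the opening or the closing round trip of that phase. □

An alarm of $x_i$ with scale $\lambda$ is *exceptional* if some member has $\ell_r>k^2\lambda$. A request belongs to at most one alarm of each scale. By (5) and a geometric sum,
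$$\sum_{\text{exceptional alarms of }x_i}\lambda\ \le\ 4L_i/k .\tag{6}$$
The *parent* of a marked request is the last alarm that has doubled its leash.

**LEMMA 13.** *Suppose that, at some time, $r$ is marked, has owner $x_i$ and leash $\lambda$, and its parent is not exceptional. Let $J$ be an interval of $\Gamma_i$ inside the life of $r$, with both ends within $2\lambda$ of $r$. Then $J$ lies in a bent interval of length at most $k^2\lambda$.*

PROOF. The parent has scale $\lambda/2$. Let $P$ be its set of members. Their lives overlap in a common move, and each has length at most $k^2\lambda/2$. By Observation 12, we can choose a visit to each member during its life. Let $H$ be the smallest interval containing $J$ and these visits. Its length is at most $k^2\lambda$.

All members were within $\lambda/2$ of the anchor, so they are within $\lambda$ of $r$. Hence $\mathrm{ch}(H)\le4\lambda$. Since the parent did not serve its members, $\mathrm{mst}(P)>6\lambda-\lambda/2$. The polygon through the visits is at least this long, so $H$ is bent. □

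**LEMMA 14.** *Property 1 holds.*

PROOF. Fix $i$, and choose one trigger for each alarm of $x_i$. We set aside three kinds of alarms.

- Alarms whose scale is at most the length of the anchor's move have total scale at most $2L_i$.
- Exceptional alarms are bounded by (6).
- Alarms with a marked trigger whose parent is exceptional have total scale at most $8L_i$. This follows from (6), because a parent has at most $k$ members.

Consider a remaining alarm with scale $\lambda$ and trigger $r$. Let $J$ be the interval that ends with its move and starts at the later of two times: when $r$ acquired the leash $\lambda$, and the end of the move of the previous alarm of $x_i$ with scale $\lambda$.

The start of $J$ is within $3\lambda/4$ of $r$. Its end has distance in $(\lambda,2\lambda]$ from $r$. Hence $\mathrm{ch}(J)\ge\lambda/4$. The intervals of a fixed scale are disjoint. We claim that $J$ lies in a bent interval of length at most $k^2\lambda$.

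If $r$ was already marked, this is Lemma 13. Otherwise take a round trip that visits $r$ during its life, and recall that $\ell_r\le k^2\lambda$.

If the round trip comes after $J$, extend $J$ up to the visit. The ends of the resulting interval are at most $3\lambda/4$ apart, while the polygon through the end of $J$ has length at least $5\lambda/4$. So this interval is bent.

Otherwise the round trip occurs while $r$ is pending and unmarked. Since $h_r$ never increases, Observation 3(b) shows that its base has distance $\sigma>\lambda/16$ from $r$. The smallest interval containing $J$ and the round trip has excess at least $2\sigma$. Its ends are at most $\max\{\sigma,3\lambda/4\}+2\lambda\le44\sigma$ apart, so it is bent.

Lemma 10 with $T=w(J)=\lambda$ bounds the remaining alarms by $O(L_i\log k)$. Summing over $i$ gives $\Lambda=O(U)$. □

### 4.3 Waiting Times

All waiting times are measured by the clock. We begin with unmarked requests.

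**LEMMA 15.** *Let $S$ be a set of requests pending at time $t_0$. Suppose that they lie on a path of length at most $\delta$, and that each is within $2\delta$ of $X$ at $t_0$. Then the total time they spend pending and unmarked after $t_0$ is $O(\delta\log k)$.*

PROOF. We may assume that $\delta>0$ and that no member is marked at $t_0$. Give each member its position along the path. Consider the dyadic subintervals $I$ of $[0,2\delta)$ that contain a position.

Let $\tau_I$ be the first time from $t_0$ on at which an anchor is within $|I|$ of the location of a member in $I$, or infinity if there is none. For the root interval, $\tau_I=t_0$. The *period* of any other interval $I$ is $[\tau_{I'},\tau_I)$, where $I'$ is the dyadic interval of twice the length containing it. The periods of the intervals containing a member cover all of its waiting time.

At the start of the period of $I$, an anchor is within $4|I|$ of all members in $I$. From then on, each unmarked one has $h_r<8|I|$ and is within $64|I|$ of its owner. Their total budget is therefore at most $65|I|$. A generation starting in the period has $h_r>|I|$, so each member starts at most two new generations in it.

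Suppose $n$ members in $I$ remain pending and unmarked for the first $\theta$ clock units of the period. Each has average budget at least $\theta/6$ over this time. Hence
$$n\theta\le390|I| .\tag{7}$$

A member *drops out* when it is marked or served. By (7), the members that outlast the period of $I$ spend a total of $O(|I|)$ in it. There are at most $k$ intervals on each level, so $\sum_I|I|=O(\delta\log k)$.

Order the members by the time they drop out, breaking ties arbitrarily. If a member $r$ in $I$ drops out in the period of $I$, let $n_I(r)$ count the members in $I$ that do not precede it. By (7), $r$ spends at most $390|I|/n_I(r)$ in this period. Along a nested chain of intervals, the numbers $n_I(r)$ strictly decrease in the order of dropping out. Their reciprocals thus sum to $O(\log k)$. Integrating over the points of $[0,2\delta)$ gives
$$\sum_I\sum_r|I|/n_I(r)=O(\delta\log k).\qquad\square$$

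Apply Lemma 15 at both ends of every stay, to the pending members of its cohort. Apply it also at both ends of every $(i,j)$-phase, to the pending requests that $o_j$ serves in that phase. We call the waiting time bounded in these applications *covered*. By (2) and (4), the total covered time is $O(U)$.

For a request $r$, let $x_i$ be its final owner and let $o_j$ be the server of OPT that serves it. *The phase of $r$* is the $(i,j)$-phase $[\alpha,\beta]$ containing this service. Define

- $a_r$ as the clock time of its final generation before $\alpha$;
- $c_r$ as its waiting time after $\beta$;
- $f_r$ as the clock time it spends in $F$.

Call $r$ *early* if $a_r>0$ and $f_r\le2^{-16}a_r$. Call it *late* if $c_r>0$ and it is marked during at least half of $c_r$. A request may be both, in which case it is counted separately in each role.

**LEMMA 16.** $\displaystyle\sum_{r\text{ early}}a_r+\sum_{r\text{ late}}c_r=O(U)$.

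PROOF. Fix $i$, and consider the requests with final owner $x_i$. Let $\Lambda_i$ be the total scale of its alarms. Assign to an early request the power of two $T\in(a_r/4,a_r/2]$, and to a late request the power of two $T\in(c_r/8,c_r/4]$. By Property 1, it suffices to bound the sum of these values by $O(L_i\log k+\Lambda_i)$.

Let $t_r$ be the last moment of running clock counted in $a_r$ or $c_r$, respectively. Choose the integer $n$ with $nT\in[z(t_r)-T,z(t_r))$. Write $t(\zeta)$ for the last moment at which the clock shows $\zeta$. At $t(nT)$, the request is in its final generation and has budget at least $T$.

For an early request, designate the opening round trip of its phase. It comes after $t(nT)$, at a clock value of at most $z(t_r)+f_r\le(n+2)T$. For a late request, designate the closing round trip. It comes before $t(nT)$, at a clock value greater than $(n-8)T$. In both cases it lies in the life of $r$.

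We discard three kinds of requests.

- Those with $\ell_r>k^2T$ contribute at most $2L_i/k$, by (5).
- Those that are marked at $t_r$ with leash greater than $k^2T$ contribute at most $2\Lambda_i/k$, since each parent has at most $k$ members.
- Those that are marked at $t_r$ with an exceptional parent contribute at most $8L_i$. This follows from (6), because $T\le y_r\le\lambda_r$ at $t_r$.

Group the others into *cells* according to $T$, $n$, and their role. A cell $S$ has weight $w=T|S|\in[T,kT]$. Let $J$ be the smallest interval of $\Gamma_i$ that contains the anchor at $t(nT)$ and the designated round trips of $S$. That anchor position is one end of $J$. By Observation 3(a),
$$w\le\mathrm{mst}(S\cup\{x_i(t(nT))\})\le\mathrm{ch}(J)+\mathrm{ex}(J).$$
Split the cells into $18$ classes according to their role and $n\bmod9$. Within a class, the intervals with the same $T$ are disjoint. So Lemma 10 bounds the total weight of the cells for which $J$ is bent.

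Suppose that $J$ is not bent. Let $r\in S$ be a request whose designated round trip is at the other end of $J$. Let $\sigma$ be its distance from the base of this round trip, and let $\rho=d(x_i(t(nT)),r)$. Then $\mathrm{ex}(J)\ge2\sigma$ and $\mathrm{ch}(J)\le\rho+\sigma$. Since $\mathrm{ex}(J)<\mathrm{ch}(J)/25$, it follows that
$$\sigma<\rho/49,\qquad w\le2\rho .$$

If $r$ is marked at $t_r$, its leash $\lambda$ at that time satisfies $\rho\le\lambda\le k^2T$. Moreover, $J$ lies in its life. By Lemma 13, $J$ lies in a bent interval of length at most $k^4T$. Lemma 10 bounds these cells as well.

It remains to consider the case that $r$ is unmarked at $t_r$. Then the cell consists of early requests, and $h_r/2<\rho<8h_r$. Let $R$ be the power of two in $(\rho/64,\rho/32]$. We claim that
$$t_1=t((n-1)T),\qquad t_2=t_r,\qquad t_3=\alpha$$
form a $(T,R)$-sprint of $x_i$.

At least $T$ clock units pass between $t_1$ and $t_2$. Since $a_r\ge2T$, both times lie in the final generation of $r$. The anchor is thus displaced by less than $16h_r<32\rho<2^{11}R$. Between $t_2$ and $t_3$, at most $f_r\le2^{-14}T$ clock units pass. The displacement there exceeds
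$$h_r/2-\sigma>\rho/16-\rho/49>R .$$
This proves the claim.

We have $T\le w<128R$ and $R\le\rho\le\ell_r\le k^2T$. So $R/T$ takes only $O(\log k)$ values. Within a class, sprints with the same $T$ are time-disjoint. Applying Lemma 11 to each class and each value of $R/T$ bounds the remaining weight by $O(L_i\log k)$. □

**LEMMA 17.** *Property 2 holds.*

PROOF. If $r$ is not late, at least half of $c_r$ is covered. With Lemma 16, this gives
$$\sum_rc_r=O(U).\tag{8}$$

Next, consider the time that requests spend marked during their own phases. When a request is first marked, its distance from its owner has tripled within its generation. If it is marked during its phase $[\alpha,\beta]$, this generation therefore began before $\alpha$. There are at most $k$ such requests for a given phase. Their budgets grow from $\alpha$ on, and sum to at most $2\delta$ during the phase. Hence the $n$-th longest of their waiting times in the phase is at most $2\delta/n$. By (4),
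$$\text{the total time spent marked during own phases is }O(U).\tag{9}$$

We can now bound $\Psi$. Suppose that $r\in E$ is not fresh. If it is marked, its waiting time is counted in (8) or (9). If it is unmarked, consider the stay in which OPT served it. It belongs to the cohort of this stay. As it is not fresh, it was pending at the start of the stay or has been pending since its end. Its waiting time is therefore covered. Thus $\Psi=O(U)$, and Observation 4 gives
$$\sum_rf_r=\int|F|\,dz\le\int|E|\,dz\le\Phi+O(U).\tag{10}$$

The final budget of $r$ is at most $a_r+b_r+c_r$, where $b_r$ is the clock time of its final generation within its phase. By Lemma 16 and (10),
$$\sum_ra_r\le2^{16}\sum_rf_r+O(U)=O(\Phi+U).$$

It remains to bound $\sum_rb_r$. Marked time is bounded by (9), and time after OPT's service by (10). Unmarked time of a request that was pending at $\alpha$ is covered.

In the remaining case, $r$ arrived during its phase, is unmarked, and has not yet been served by $o_j$. Let $\delta$ be the parameter of the phase. Then $h_r\ge0.95\delta$, so $d(X,r)>0.47\delta$ and $d(X,o_j)\ge0.46\delta$. The current stay of $o_j$ thus has parameter $\delta'\ge\delta/3$. From the start of this stay until it serves $r$, the server travels at most
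$$\varepsilon\delta'/20+\varepsilon\delta/20\le\varepsilon\delta'/5 .$$
So $r$ belongs to the cohort of the stay. Either it is fresh, or it was pending at the start of the stay and its waiting time is covered.

Hence $\sum_rb_r=O(\Phi+U)$. Together with (8), this gives $Y=O(\Phi+U)$. □

All four properties are established, and the proof of Theorem 1 is complete.

## 5. CONCLUSIONS

With $m$ servers and a buffer of size $k$, the deterministic competitive ratio is polynomial in $m$ and logarithmic in $k$, whatever the metric. We do not know whether either dependence in Theorem 1 is tight.

The three factors of $m$ have different sources. One is the competitive ratio of REJ. One arises because a single call can end the stays of all $m$ servers of OPT. The last arises because each of these stays separately pays for the term $\int N\,dz$ in (1). A more local rule for calls might remove the latter two. Is $O(m\log k)$, or even $O(m+\log k)$, attainable?

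It is also open whether randomization gives a ratio polylogarithmic in both $m$ and $k$ in every metric, as it does on uniform metrics [10]. Replacing REJ by a randomized algorithm does not suffice for our proof, because the calls depend on the positions of its servers. Finally, we would like to know whether a comparable bound can be achieved in polynomial time.
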